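# Optimal Regret Rates for Adversarial Utility-based Dueling Bandits with Nonlinear Transfer Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dueling bandits on a convex set of arms in $\mathbb R^d$. An adversary picks a new concave utility at every round, and the learner sees one noisy comparison through an unknown transfer function. We show that the smoothness of this function determines the minimax regret. For smoothness of order $s>1$, we give an algorithm with regret $\tilde O(\mathrm{poly}(d)\,T^{\frac12+\frac1{2s}})$ and a lower bound of order $T^{\frac12+\frac1{2s}}$. The upper bound requires no smoothness of the utilities, while the lower bound holds for linear utilities and a known transfer function. For Bradley–Terry and Thurstone comparisons, the minimax rate is $\tilde\Theta(\sqrt T)$.

## 1 Introduction

In an adversarial utility-based dueling bandit, each round brings a new user with an arbitrary utility function. The learner proposes two arms and hears which one the user prefers. It aims to collect as much utility as the best fixed arm. The expected answer is $\psi(\text{utility difference})$, where $\psi$ is the *transfer function*, or link.

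Gajane, Urvoy and Clérot (2015) state this problem for a general $\psi$ and analyze their algorithm REX3 when $\psi$ is the identity. The standard models of choice are nonlinear, however, and this matters once utilities vary. A nonlinear link reweights users according to the strength of their preferences. An arm can then win most of its duels while having the smaller total utility. With just two arms, every nonlinear odd link forces linear regret (Proposition 1).

Dueling bandits were originally posed on a convex set of arms, such as the parameter space of a ranker (Yue and Joachims, 2009). There the learner can compare nearby arms, on which the link is almost linear. But such duels carry little information, and gradient descent based on them gives regret of order $T^{3/4}$. We determine the true cost of nonlinearity in this setting.

### Main contribution

For arbitrary bounded concave utilities, we obtain the following minimax rates, up to logarithms and factors polynomial in $d$.

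| Transfer function | Minimax regret |
|---|---|
| Lipschitz derivative ($s=2$) | $T^{3/4}$ |
| Smooth of order $s>1$ | $T^{\frac12+\frac1{2s}}$ |
| Analytic, including Bradley–Terry and Thurstone | $\sqrt T$ |

The upper bounds hold with high probability against adaptive adversaries. They are attained by an algorithm called *Extrapolated Duels with Cuts and Restarts* (EDCR), which knows only smoothness constants of the link.

EDCR varies the width of its duels at random to cancel the nonlinear terms of $\psi$. This cancellation fails where the utility bends, but the resulting error is bounded by the utility's local curvature. Curvatures of concave functions cannot cancel across rounds. Before the error becomes harmful, the accumulated curvature therefore allows the learner to discard half of its remaining arms.

### Outline

Section 2 reviews earlier work and defines the model. Section 3 describes EDCR. Section 4 gives the upper and lower bounds, Section 5 returns to the $K$-armed problem, and Section 6 concludes. The upper bound is proved in the appendices.

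## 2 Previous Work and Notations

### 2.1 Bandit convex optimization

With numerical feedback, the gradient method of Flaxman et al. (2005) has regret of order $T^{3/4}$ for Lipschitz losses. Bubeck and Eldan (2016) proved that $\tilde O(\mathrm{poly}(d)\sqrt T)$ is possible, and Bubeck, Lee and Eldan (2017) attained it efficiently. Lattimore (2020) and Fokkema et al. (2024) improved the dependence on $d$.

We borrow shrinking regions and restarts at negative regret from Hazan and Li (2016) and Bubeck, Lee and Eldan (2017). Testing the restart on an optimistic surrogate also comes from the latter paper. All these methods rely on unbiased observations of the loss, which a nonlinear link does not provide.

Polyak and Tsybakov (1990) and Bach and Perchet (2016) use randomized high-order differences to exploit a smooth *objective*. We apply that device to the link, while the objective may have kinks anywhere.

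### 2.2 Previous work on stochastic dueling bandits

For a fixed concave utility and a link with Lipschitz derivative, Yue and Joachims (2009) obtain regret of order $T^{3/4}$. Kumagai (2017) obtains $\tilde O(\sqrt T)$ when the fixed utility is smooth and strongly concave. With a fixed utility, an increasing link preserves the order of any two arms, so the reweighting problem does not arise.

### 2.3 Adversarial dueling bandits

Ailon et al. (2014) and Gajane et al. (2015) treat $K$ arms with a linear link. Dudík et al. (2015) and Saha et al. (2021) allow general preferences, but measure regret in winning probabilities. Gölz et al. (2025) show that Bradley–Terry comparisons from a heterogeneous population need not identify the alternative of highest mean utility. Liu et al. (2026) give related obstructions for ranking feedback.

The closest setting is online convex optimization with dueling feedback (Lu et al., 2026). To our knowledge, no rate below $T^{3/4}$ was known for general time-varying concave utilities under a nonlinear link.

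**Model.** Let $\mathcal A\subset\mathbb R^d$ be a convex body. At each round $t\le T$, the environment chooses a concave $u_t:\mathcal A\to[0,1]$, possibly depending on the past. The learner simultaneously chooses $a_t,b_t\in\mathcal A$. It observes $Y_t\in[-1,1]$, whose mean given all preceding choices and random draws is
$$\psi\big(u_t(a_t)-u_t(b_t)\big).$$
The feedback is *binary* if $Y_t\in\{-1,1\}$. The regret is
$$R_T=\sup_{x\in\mathcal A}\sum_{t=1}^T\Big(u_t(x)-\frac{u_t(a_t)+u_t(b_t)}2\Big).$$

For $s>1$ and $H\ge1$, a link $\psi:[-1,1]\to[-1,1]$ is **$(s,H)$-smooth** if it is $H$-Lipschitz, its slope $\lambda:=\psi'(0)$ is at least $1/H$, and some polynomial $Q$ of degree at most $\lceil s\rceil$ satisfies
$$|\psi(z)-Q(z)|\le|Hz|^s\qquad\text{for }|z|\le1/H.\tag{1}$$
Every link of Hölder class $C^s$ with $\psi'(0)>0$ qualifies for some $H$.

A Lipschitz link that is analytic at $0$, with $\psi'(0)>0$, qualifies for all $s$ with a single $H$. Indeed, its $k$-th Taylor coefficient is bounded by $A^k$ for some $A$ and all $k\ge 1$. The remainder is then at most $|2Az|^s$ for $|z|\le1/(2A)$. This covers the Bradley–Terry link $\tanh(z/2)$ and the Thurstone link $\operatorname{erf}(z/\sqrt2)$.

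We write $f_t=1-u_t$ for the convex loss and $B$ for the Euclidean unit ball. The expectation $\mathbb E_t$ is conditional on the past and on $u_t$. By John's theorem (1948), every convex body $P$ has affine coordinates in which $B\subset P\subset dB$. We call them *round coordinates* for $P$.

## 3 Extrapolated Duels with Cuts and Restarts

Assume $T\ge\max(d,8)$. Set $\ell=\ln T$, $n=\lceil s\rceil$ and $N=\lceil6d\ell\rceil$. The other parameters are
$$\theta=\frac1{512d^2N},\qquad \delta=\frac\theta{4d},\qquad r=\frac{\delta\,\theta\,T^{-1/(2s)}}{240\,d\,nH^2\ell^2},$$
$$D=\frac{dn}{2r},\qquad \Delta=60\,dD\sqrt{T\ell},\qquad \Gamma=16N\Delta,\qquad \Theta=4d\Gamma.$$
We will often use the identity $\theta d\Theta=\Delta/8$.

The width of a duel is randomized as follows. For $k=1,\dots,2n$, let $\varphi_k=(2k-1)\pi/(2n)$. Draw $k$ with probability $1/(4n^2\sin^2(\varphi_k/2))$, and set $h=\sin\varphi_k$ and $\sigma=(-1)^{k+1}$.

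The interpolation formula of Riesz (1914) states that these probabilities sum to one, and that $p'(0)=n\,\mathbb E[\sigma p(\varphi_k)]$ for every trigonometric polynomial $p$ of degree at most $n$. Taking $p=q\circ\sin$ gives
$$n\,\mathbb E[\sigma\,q(h)]=q'(0)\qquad\text{for every polynomial $q$ of degree at most $n$.}\tag{2}$$

Time is divided into *phases*, and each phase into *epochs*. Let $V=\{\pm e_1,\dots,\pm e_d\}$. An epoch $e$ maintains one affine function $\hat C_v$ for each $v\in V$. Define
$$\hat U_e=\min_{v\in V}\hat C_v,\qquad \hat U=\sum_e\hat U_e,$$
where the sum covers the epochs of the current phase, including the current one.

> **Algorithm 1: EDCR**
>
> **Initialization.** In round coordinates for $\mathcal A$, set $P_1=(1-1/T)\mathcal A$.
>
> 1. *New phase.* Set $P\leftarrow P_1$ and forget all earlier epochs.
> 2. *New epoch.* Switch to round coordinates for $P$. Set $\mu\leftarrow0$ and $\hat C_v\leftarrow0$ for all $v$.
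> 3. Independently draw $(h,\sigma)$, a uniform $i\in\{1,\dots,d\}$, and $Z\in[-1,1]^d$ with density proportional to $e^{-\ell\|z\|_1}$. Set $X=\mu+\delta Z$.
> 4. Duel $a=X-hre_i$ against $b=X+hre_i$. Observe $Y$ and set $\hat g=D\sigma Ye_i$.
> 5. For each $v\in V$, add to $\hat C_v$ the function $\hat c_{t,v}(x)=(1+\langle v,Z\rangle)\langle\hat g,\mu-x\rangle$.
> 6. Replace $\mu$ by the Euclidean projection of $\mu-\frac{d}{D\sqrt T}\hat g$ onto $(1-\theta)P$.
> 7. *Restart.* If $\max_P\hat U\le-\Gamma/4$, go to step 1.
> 8. *Cut.* If $\max_v\|\nabla\hat C_v\|\ge\Theta$, set $P\leftarrow\{x\in P:\hat U_e(x)\ge-\Gamma\}$ and go to step 2.
> 9. Go to step 3.

If a phase is about to enter epoch $N+1$, the learner plays arbitrarily until time $T$. We will show that this is unlikely.

Steps 3 and 4 estimate the gradient of $\lambda f_t$ at $X$. Step 6 is projected gradient descent.

Step 5 keeps $2d$ optimistic estimates of the regret against each arm $x$. They weight the neighborhood of $\mu$ in different ways, so their slopes separate when the losses are curved.

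Step 8 discards arms against which the learner has a large lead. The adversary may later favor these arms. Step 7 restores them before that lead is lost.

When $\mathcal A$ is a polytope given by inequalities, the optimizations in steps 2, 6 and 7 are convex programs of polynomial size. We assume they are solved exactly.

## 4 Analysis

### 4.1 Upper bound for EDCR

Every segment $X+[-r,r]e_i$ lies within distance $\delta\sqrt d+r\le\theta/2$ of $\mu$, and $\mu+\theta B\subset P$. Thus the duels are feasible. Since $f_t$ takes values in $[0,1]$, its subgradients on these segments have norm at most $G:=2/\theta$. Note that $G\le D\le\Delta\le\Theta$.

The function $f_t$ is almost surely differentiable at $X$. Define its *curvature*, an error term, and the ideal version of $\hat c_{t,v}$ by
$$\kappa_t=\mathbb E_t\langle\nabla f_t(X),Z\rangle,\qquad \beta_t=\frac{\theta\,(\kappa_t+dG/T)}{8dnH^2},$$
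$$c_{t,v}(x)=\lambda\,\mathbb E_t\big[(1+\langle v,Z\rangle)\langle\nabla f_t(X),\mu-x\rangle\big].$$
Define $C_v,U_e,U$ from $c_{t,v}$ in the same way as $\hat C_v,\hat U_e,\hat U$ from $\hat c_{t,v}$. Let $L_t=\mathbb E_t[f_t(a_t)+f_t(b_t)]/2$.

The first lemma charges the bias of the gradient estimate to the curvature.

**Lemma 1.** *We have $\kappa_t\ge0$ and*
$$\mathbb E_t\big\|\mathbb E_t[\hat g\mid Z]-\lambda\nabla f_t(X)\big\|\le nH\beta_t+D/\sqrt T.$$

The second shows that each $c_{t,v}$ controls the regret against every arm, including discarded ones.

**Lemma 2.** *For all $v\in V$ and $x\in\mathcal A$,*
$$\lambda\big(L_t-f_t(x)\big)\le c_{t,v}(x)+\lambda(3\delta\kappa_t+\beta_t).$$

The third shows that an epoch ends before these errors become large.

**Lemma 3.** *At the end of every round, before steps 7 and 8, the current epoch satisfies*

(a) $\hat U_e\le\frac12(\hat C_v+\hat C_{-v})\le\Delta$ *on $P$, for all $v$.*

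*With probability at least $1-1/(2T)$, at all these times it also satisfies*

(b) $|\hat U_e-U_e|\le\Delta$ *on $P$;*

(c) $\lambda\sum_{t\in e}(L_t-f_t(x))\le U_e(x)+\Delta$ *for all $x\in\mathcal A$.*

**Theorem 1.** *Let $\psi$ be $(s,H)$-smooth and $T\ge\max(d,8)$. Against any environment, with probability at least $1-1/T$, EDCR satisfies*
$$R_T\le C\,H^3s^2d^{11}(\ln T)^{11/2}\;T^{\frac12+\frac1{2s}},$$
*where $C$ is an absolute constant.*

Appendix A sketches the proof, and Appendix B proves the theorem and the lemmas. Since $R_T\le T$, the bound also holds in expectation after adding $1$. The proof is unchanged if each round has its own $(s,H)$-smooth link, provided that all links have the same slope at zero.

Taking $s=\ln T$ makes $T^{1/(2s)}=\sqrt e$, which gives the analytic case.

**Corollary 1.** *Let $\psi$ be Lipschitz and analytic at zero, with $\psi'(0)>0$. Then EDCR has expected regret $O\big(d^{11}(\ln T)^{15/2}\sqrt T\big)$, with a constant depending only on $\psi$.*

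### 4.2 Lower bound for dueling bandits algorithms

Our lower bounds use binary feedback and oblivious environments. They rest on a standard two-point argument.

**Lemma 4.** *Let $\psi$ be odd, and let the arms form a subset of $[0,1]$ containing $0$ and $1$. Suppose a random variable $W\in[-1,1]$ satisfies*
$$|\mathbb E\,\psi((a-b)W)|\le\frac1{4\sqrt T}\qquad\text{for all arms }a,b.$$
*Then every learner has $\mathbb ER_T\ge|\mathbb EW|\,T/4$ against some oblivious environment with affine utilities.*

*Proof.* By symmetry, assume $\mathbb EW\ge0$. For $\xi\in\{-1,1\}$, let $u_t(x)=\frac12+\xi W_t(x-\frac12)$, where the $W_t$ are independent copies of $W$.

A random sign of mean $m$ has Kullback–Leibler divergence at most $m^2$ from a fair sign. By the chain rule, the learner's history under either $\xi$ has divergence at most $1/16$ from its history under fair-coin feedback. By Pinsker's inequality and the triangle inequality, the two histories are within total variation distance $1/2$.

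Let $\bar y=\sum_t(a_t+b_t)/(2T)\in[0,1]$. The expected regrets in the two environments sum to at least
$$T\,\mathbb EW\,\big(\mathbb E_+[1-\bar y]+\mathbb E_-[\bar y]\big)\ge T\,\mathbb EW/2.\qquad\square$$

We now build a link for which only very narrow duels carry information. Set
$$\tau=(64T)^{-1/(2s)},\qquad \varepsilon=\min(1,s-1)\,\tau^{s-1},$$
$$w(y)=\ln\max(1,|y|),\qquad \psi(z)=\frac z2\,e^{\varepsilon w(z/\tau)}.$$
For $|z|\le1$, we have $0\le\varepsilon w(z/\tau)\le\min(1/e,|z|^{s-1})$. Hence $\psi$ is odd, increasing, bounded by $1$ and $2$-Lipschitz. It also satisfies $|\psi(z)-z/2|\le|z|^s$, so it is $(s,2)$-smooth.

Let $W=-1$ with probability $q=1/(1+2^{1+\varepsilon})$, and $W=1/2$ otherwise. Then $\mathbb EW=q(2^\varepsilon-1)\ge\varepsilon/8$, and
$$\mathbb E\,\psi(zW)=\frac{qz}2\Big(2^\varepsilon e^{\varepsilon w(z/(2\tau))}-e^{\varepsilon w(z/\tau)}\Big).$$
This vanishes for $|z|\ge4\tau$. For $|z|<4\tau$, both terms in the parentheses lie in $[1,4^\varepsilon]\subset[1,1+3\varepsilon]$. Since $q\le1/3$,
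$$|\mathbb E\,\psi(zW)|\le2\varepsilon\tau\le2\tau^s=\frac1{4\sqrt T}.$$
Lemma 4 gives $\mathbb ER_T\ge\varepsilon T/32$. The construction extends to any convex body through an affine map onto $[0,1]$. We have proved the following.

**Theorem 2.** *For every convex body $\mathcal A$, every $s>1$ and every $T$, there is an odd, increasing, $(s,2)$-smooth link such that every learner, even one that knows the link, has*
$$\mathbb ER_T\ge\frac{\min(1,s-1)}{256}\;T^{\frac12+\frac1{2s}}$$
*against some oblivious environment with affine utilities.*

Smoothness away from zero would not help the learner. Replace $w$ by an even $C^\infty$ function, non-decreasing on $\mathbb R_+$, that lies between $0$ and $w$ and equals $w$ for $|y|\ge2$. The regret calculation is unchanged. For $k\ge2$, we then have $|\psi^{(k)}(z)|\le C_k\,\varepsilon\max(\tau,|z|)^{1-k}$, so the $C^s$ norm of $\psi$ is bounded independently of $T$.

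The hard link depends on $T$, as is usual for minimax bounds over a smoothness class. For any fixed odd $H$-Lipschitz link, Lemma 4 with $W\equiv1/(4H\sqrt T)$ gives $\mathbb ER_T\ge\sqrt T/(16H)$. Corollary 1 is therefore optimal in $T$, up to logarithms, for the Bradley–Terry and Thurstone links.

## 5 Consequences for $K$ Arms

With finitely many arms, the linearity assumed in the analysis of REX3 is necessary.

**Proposition 1.** *Let $\psi$ be odd, non-decreasing and not linear on $[-1,1]$. With two arms and binary feedback, the minimax regret is $\Omega(T)$.*

*Proof.* Choose $z_1,z_2\in(0,1]$ with $\psi(z_1)/z_1\ne\psi(z_2)/z_2$. Let $W$ equal $z_1$ or $-z_2$, with probabilities proportional to $\psi(z_2)$ and $\psi(z_1)$ respectively. Then $\mathbb E\psi(W)=0$ and $\mathbb EW\ne0$. Apply Lemma 4 to the arms $\{0,1\}$. $\square$

Suppose now that arms can be *blended*: a point $p$ of the simplex can be shown to the user and has utility $\langle p,\mathbf x(t)\rangle$, where $\mathbf x(t)\in[0,1]^K$. There is no curvature, and formula (2) alone recovers the rate of REX3 up to a logarithm.

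**Proposition 2.** *With blends and a link as in Corollary 1, the expected regret against every fixed arm can be made $O(\ln T\sqrt{KT\ln K})$.*

*Proof.* Take $s=\max(2,\ln T)$ and $n=\lceil s\rceil$. Run EXP3, and draw $a,b$ independently from its distribution $p_t$. Draw $(h,\sigma)$ as in (2), and set $\alpha=h/(eH)$. Duel $\frac{1+\alpha}2e_a+\frac{1-\alpha}2e_b$ against the blend with these weights exchanged. The expected utility is $\langle p_t,\mathbf x(t)\rangle$.

Give EXP3 the reward $(1+\sigma Y)/2$ for arm $a$. By (1) and (2), the conditional mean reward of arm $i$ is within $1/(2T)$ of
$$\frac12+\frac{\lambda}{2eHn}\big(x_i(t)-\langle p_t,\mathbf x(t)\rangle\big).$$
Against every fixed arm, EXP3 has expected regret at most $\sqrt{2KT\ln K}$, also for non-oblivious rewards in $[0,1]$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). The utility regret is thus at most $2eH^2n(\sqrt{2KT\ln K}+1)$. $\square$

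## 6 Conclusion

On a convex set of arms, the cost of a nonlinear link is set by its smoothness at zero. For the usual choice models, one comparison per user gives the same dependence on $T$ as numerical bandit feedback, up to logarithms. With smoothness of order $s$, an extra factor $T^{1/(2s)}$ is unavoidable.

The bound's dependence on $d$ is far from the best known with numerical feedback, and its constants are not meant for practical use. The optimal dependence on $d$ and adaptation to an unknown $s$ remain open.

## Appendix A. Proof Sketch for Theorem 1

The estimation error in an epoch is controlled by its total curvature. That curvature is in turn controlled by the slopes of the $\hat C_v$, which step 8 keeps bounded. Each epoch therefore costs $O(\Delta)$.

Every cut halves the volume of $P$ and leaves the learner a lead of about $\Gamma\gg N\Delta$ on the new boundary. Concavity of $U$ extends this lead to all discarded arms. It also keeps the volume of $P$ from becoming too small, so a phase has fewer than $N$ epochs. Completed phases have negative regret, and the last phase costs $O(H\Gamma)$.

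## Appendix B. Detailed Proof of Theorem 1

Work on the event of Lemma 3. Consider the end of a round, before steps 7 and 8, in a phase that has had at most $N$ epochs. The current region $P$ lies in all earlier regions of the phase. Since $N\Delta=\Gamma/16$, summing Lemma 3 over the epochs gives
$$\hat U\le\Gamma/16\quad\text{and}\quad|\hat U-U|\le\Gamma/16\qquad\text{on }P,\tag{3}$$
$$\lambda\sum_{t\in\text{phase}}\big(L_t-f_t(x)\big)\le U(x)+\Gamma/16\qquad\text{for all }x\in\mathcal A.\tag{4}$$

**Step 1: some $x_0\in P$ has $U(x_0)\ge-3\Gamma/8$.** In the first round of a phase, take any $x_0\in P$, since $\hat U$ was zero before the round.

Otherwise, let $x_0$ be a maximizer in the restart test of the preceding round. It satisfied $\hat U(x_0)>-\Gamma/4$. If a cut followed, Lemma 3(a) gives $\hat U_e(x_0)>-\Gamma/4-\Gamma/16>-\Gamma$. So $x_0$ survived the cut, and the new region has nonempty interior. This uses only part (a), so the algorithm is always well defined.

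One round changes $\hat U$ on $P$ by at most $4dD\le\Gamma/16$. The claim now follows from (3).

**Step 2: $U\le-7\Gamma/8$ on $P_1\setminus P$.** Take $x\in P_1\setminus P$, and let $y$ be the last point of the segment from $x_0$ to $x$ that lies in $P$. The segment stays in $P_1$, so some cut is tight at $y$. That is, $\hat U_{e'}(y)=-\Gamma$ for an earlier epoch $e'$ of the phase. By Lemma 3(a) and (3),
$$U(y)\le-\Gamma+\Gamma/16+\Gamma/16=-7\Gamma/8<U(x_0).$$
The function $U$ is a sum of minima of affine functions, hence concave. Therefore $U(x)\le U(y)$.

**Step 3: each cut halves the volume.** At a cut, choose $v$ with $\|\nabla\hat C_v\|\ge\Theta$. On the new region, both $\hat C_v$ and $\hat C_{-v}$ are at least $-\Gamma$. By Lemma 3(a), $-\Gamma\le\hat C_v\le\Gamma+2\Delta$ there. The new region thus lies in a slab of width at most $4\Gamma/\Theta=1/d$.

Let $S$ be the largest $(d-1)$-dimensional volume of a section of $P$ parallel to this slab. Since $B\subset P$, the width of $P$ across the slab is at least $2$. The two cones joining that section to the extreme points in this direction give $\operatorname{vol}(P)\ge2S/d$. The new region has volume at most $S/d\le\operatorname{vol}(P)/2$.

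**Step 4: the limit on epochs is never reached.** Use the initial coordinates. Every point of $P_1$ has a ball of radius $1/T$ around it inside $\mathcal A$, so subgradients of $f_t$ on $P_1$ have norm at most $T$. The weights $1+\langle v,Z\rangle$ are nonnegative with mean one. Hence each $c_{t,v}$ is $HT$-Lipschitz, and $U$ is $HT^2$-Lipschitz.

By Steps 1 and 2, every point of $P_1\setminus P$ is at distance at least $\Gamma/(2HT^2)>2/T^2$ from $x_0$. The diameter of $P_1$ is at most $2d\le2T$, so
$$x_0+T^{-3}(P_1-x_0)\subset P,\qquad \operatorname{vol}(P)\ge T^{-3d}\operatorname{vol}(P_1).$$
By Step 3, the index of the current epoch is at most $1+3d\log_2T<N$. No round is therefore played in epoch $N$, and Steps 1–3 apply throughout the game.

**Step 5: summing over phases.** By (3) and Step 2, $U\le\Gamma/8$ on $P_1$ at all times. When a restart occurs, the same facts give $U\le-3\Gamma/16$ on $P_1$. By (4), every completed phase has negative regret against every $x\in P_1$. Consequently,
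$$\sum_{t=1}^T\big(L_t-f_t(x)\big)\le\frac{3\Gamma}{16\lambda}\le H\Gamma\qquad\text{for all }x\in P_1.$$

Convexity gives $f_t((1-1/T)x)\le f_t(x)+1/T$, so extending the comparison to $\mathcal A$ costs at most $1$. By the Azuma–Hoeffding inequality, the realized loss exceeds $\sum_tL_t$ by more than $\sqrt{T\ell}$ with probability at most $T^{-2}$. Thus, with probability at least $1-1/T$,
$$R_T\le H\Gamma+1+\sqrt{T\ell}.$$
Finally, $1/r=O(nH^2d^8\ell^4T^{1/(2s)})$, so $\Gamma=O(n^2H^2d^{11}\ell^{11/2}T^{\frac12+\frac1{2s}})$. Since $n\le2s$, the theorem follows. $\square$

### B.1 Proof of Lemma 1

Write $f=f_t$ and $\eta=r/\delta\le1/\ell$. Using one-sided derivatives, let
$$\omega_i=\partial_i^+f(X+re_i)-\partial_i^-f(X-re_i)$$
be the variation of the slope along the $i$-th segment. We first show that
$$\sum_{i=1}^d\mathbb E_t\,\omega_i\le\beta_t.\tag{5}$$

The coordinates of $Z$ are independent, each with density $\gamma e^{-\ell|z|}$ on $[-1,1]$, where $\gamma\le\ell$. For every real $z$,
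$$\mathbb P(|Z_i-z|\le\eta)\le2e\,\eta\,\gamma e^{-\ell|z|}.$$
By symmetry, $m(z):=\mathbb E[Z_i\mathbf 1\{Z_i>z\}]=\mathbb E[Z_i\mathbf 1\{Z_i>|z|\}]\ge0$. If $|z|\le1-1/\ell$, then
$$m(z)\ge\gamma e^{-\ell|z|}\int_0^{1/\ell}ye^{-\ell y}\,dy\ge\frac{\gamma e^{-\ell|z|}}{4\ell^2}.$$
Otherwise $e^{-\ell|z|}\le e/T$. In both cases,
$$\mathbb P(|Z_i-z|\le\eta)\le22\,\eta\ell^2m(z)+15\,\eta\ell/T.\tag{6}$$

Fix the coordinates of $Z$ other than $Z_i$. The slope $\partial_i^+f$ is a non-decreasing function of the remaining coordinate on $[-1-\eta,1+\eta]$. Let $\nu$ be its Stieltjes measure there, which has mass at most $2G$. Then $\omega_i=\nu([Z_i-\eta,Z_i+\eta])$. Since $\mathbb EZ_i=0$, Fubini's theorem gives $\mathbb E[Z_i\partial_if(X)]=\int m\,d\nu\ge0$. In particular, $\kappa_t\ge0$.

Integrate (6) against $\nu$, average over the other coordinates, and sum over $i$. This gives
$$\sum_i\mathbb E_t\,\omega_i\le30\,\eta\ell^2(\kappa_t+dG/T).$$
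By the choice of $r$, the right side is at most $\beta_t$, which proves (5).

Now condition on $Z$. The $i$-th coordinate of $\mathbb E_t[\hat g\mid Z]$ is
$$\frac n{2r}\,\mathbb E_{h,\sigma}\Big[\sigma\,\psi\big(f(X+hre_i)-f(X-hre_i)\big)\Big].$$
The argument of $\psi$ is within $2r\omega_i$ of $2hr\,\partial_if(X)$. Substituting the latter changes the display by at most $nH\omega_i$.

Since $2HrG\le T^{-1/(2s)}$, inequality (1) then lets us replace $\psi$ by $Q$ at a further cost of at most $n/(2r\sqrt T)$. By (2), the resulting expression equals $Q'(0)\,\partial_if(X)=\lambda\,\partial_if(X)$. Summing the errors over $i$ and applying (5) proves the lemma. $\square$

### B.2 Proof of Lemma 2

Write $f=f_t$, and let
$$J=f(\mu)-f(X)-\langle\nabla f(X),\mu-X\rangle.$$
Convexity gives $J\ge0$ and $\mathbb E_tf(X)\ge f(\mu)$. Since $\mathbb E_tJ=f(\mu)-\mathbb E_tf(X)+\delta\kappa_t$, we obtain
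$$\mathbb E_tJ\le\delta\kappa_t,\qquad \mathbb E_tf(X)\le f(\mu)+\delta\kappa_t.$$

The tangent plane at $X$ gives $f(\mu)-f(x)\le J+\langle\nabla f(X),\mu-x\rangle$ for every $x\in\mathcal A$. Multiply by $1+\langle v,Z\rangle$, which lies in $[0,2]$ and has mean one. Taking expectations yields
$$\lambda\big(f(\mu)-f(x)\big)\le2\lambda\delta\kappa_t+c_{t,v}(x).$$

The average loss of the two dueling arms is at most $f(X)+r\omega_i/2$. By (5), $L_t\le f(\mu)+\delta\kappa_t+\beta_t$. Combining these bounds proves the lemma. $\square$

### B.3 Proof of Lemma 3

All sums run over the rounds played so far in the epoch. Before the latest round, every $\|\nabla\hat C_v\|$ was below $\Theta$. One round adds at most $2D$, so
$$\|\nabla\hat C_v\|\le2\Theta\qquad\text{for all }v.\tag{7}$$

**Part (a).** The first inequality holds by definition. We have $\frac12(\hat C_v+\hat C_{-v})(x)=\sum_t\langle\hat g_t,\mu_t-x\rangle$, so (7) implies $\|\sum_t\hat g_t\|\le2\Theta$.

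Projected gradient descent from $0$ with step $\alpha$ has regret at most $\|y\|^2/(2\alpha)+\frac\alpha2\sum_t\|\hat g_t\|^2$ against any feasible $y$ (Zinkevich, 2003). Here this is at most $dD\sqrt T$. For $x\in P$, taking $y=(1-\theta)x$ gives
$$\sum_t\langle\hat g_t,\mu_t-x\rangle\le dD\sqrt T+2\theta d\Theta\le\Delta.$$

**Concentration.** Represent an affine function $c$ by the vector $(c(0),d\,\nabla c)$, in the coordinates of the current round. Since $P\subset dB$, the maximum of $|c|$ on $P$ is at most $\sqrt2$ times the norm of this vector. The vectors representing $\hat c_{t,v}-\mathbb E_t\hat c_{t,v}$ are martingale differences of norm at most $M=4\sqrt2\,dD$. We set them to zero if the learner has switched to arbitrary play.

A sum of at most $T$ such differences has norm above $yM\sqrt T$ with probability at most $2e^{-y^2/2}$ (Pinelis, 1994, Theorem 3.5). Take $y=\sqrt{10\ell}$ and a union bound over $v$ and all time intervals. Outside an event of probability $4dT^{-3}\le1/(2T)$, every epoch satisfies, at all times,
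$$\max_v\max_P\Big|\sum_t(\hat c_{t,v}-\mathbb E_t\hat c_{t,v})\Big|\le26\,dD\sqrt{T\ell}.$$

**Part (b).** Let $\mathcal E=\max_v\max_P|\hat C_v-C_v|$. The weights are at most $2$, and $\|\mu-x\|\le2d$ on $P$. Lemma 1 therefore gives
$$\mathcal E\le26\,dD\sqrt{T\ell}+4dD\sqrt T+4dnH\sum_t\beta_t\le\frac\Delta2+4dnH\sum_t\beta_t.\tag{8}$$

Because $B\subset P$, we have $\|\nabla C_v-\nabla\hat C_v\|\le\mathcal E$. The definition of $c_{t,v}$ and (7) now bound the total curvature:
$$\lambda\sum_t\kappa_t=\frac12\sum_{j=1}^d\partial_j\big(C_{-e_j}-C_{e_j}\big)\le d\,(2\Theta+\mathcal E).\tag{9}$$
Using $\lambda\ge1/H$, $G\le\Theta$ and $\theta d\Theta=\Delta/8$, we get
$$4dnH\sum_t\beta_t\le\frac\theta{2H}\Big(\sum_t\kappa_t+dG\Big)\le\frac{\theta d}2(3\Theta+\mathcal E)\le\frac{3\Delta+\mathcal E}{16}.\tag{10}$$
Together, (8) and (10) give $\mathcal E\le11\Delta/15$. Since $|\hat U_e-U_e|\le\mathcal E$ on $P$, part (b) follows.

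**Part (c).** Now that $\mathcal E\le\Delta\le\Theta$, inequalities (9) and (10) give
$$3\delta\lambda\sum_t\kappa_t\le9\delta d\Theta\le\frac{9\Delta}{32},\qquad \lambda\sum_t\beta_t\le\frac\Delta{16}.$$
Sum Lemma 2 over the epoch and minimize over $v$. $\square$
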